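\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Learning the User-Optimal Path in Polynomial Time\\
with a Nearly Linear Number of Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot can learn which route a user prefers by asking for comparisons
between paths. Wilde, Kuli\'c and Smith proved that such a process converges
under noisy feedback. Their result has no rate, and their learner requires all
equivalence regions of the user weights, which are $\#$P-hard to count. We give
a polynomial-time learner that only needs to call a planner. For $d$
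constraints, $n$ vertices, a uniform prior on the weights and any fixed
confidence, it identifies the exact user-optimal path with
$O(d\log(nd)+\log^3 n)$ comparisons. This is optimal up to a constant factor for
$d^2\le n\le e^{\sqrt d}$, and noisy feedback costs one further logarithm. The
best general bound known to us is quadratic in $d$ and can take exponential
time. If the routes shown may repeat edges, we obtain a nearly linear bound in
polynomial time for every weight vector, without a prior.
\end{abstract}

\section{Introduction}
We study how many questions, and how much computation, a robot needs to learn a
user's preferred way of carrying out a task.

Consider an operator who marks one-way aisles and slow zones on the map of a
warehouse. Each of these $d$ rules has a hidden weight, the delay that the
operator would accept to have it respected. In the framework of Wilde, Kuli\'c
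and Smith \cite{WKS}, the robot displays two paths at a time, and the operator
selects the better one with probability above $1/2$. Weights that lead to the
same optimal path form an equivalence region. The main result of \cite{WKS}
(Proposition~1 with Lemma~1 there) is that a greedy learner converges almost
surely to the correct region. It does not bound the length of the interaction.
Moreover, each greedy step ranges over the set $\mathbb O$ of all regions, which
can be exponentially large.

We address both issues through one observation. Take the optimal paths of many
weights sampled from the posterior. Either the comparison of some two of them is
informative, or the paths are ordered so rigidly that there are only
polynomially many. In the second case the sample is likely to contain the
user-optimal path.

\paragraph*{Related work}
Greedy Bayesian methods \cite{Dasgupta,GKR} compete with the best policy on an
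explicit set of hypotheses. Volume removal \cite{Sadigh} and maximum regret
\cite{WKS20} are query rules for robot preferences, but come with no query bound
for exact identification. If arbitrary feature vectors may be shown, the weights
can be approximated by coordinate-wise binary search \cite{GJV}. Here the graph
determines which comparisons are available. Jamieson and Nowak \cite{JN} rank
$L$ explicit points with $O(d\log L)$ comparisons on average, and in our problem
$\log L$ can be of order $d\log n$.

The closest work is by Cohen-Addad et al.\ \cite{CA}, who build on the inference
dimension of Kane, Lovett, Moran and Zhang \cite{KLMZ}. Their sieve optimizes
over any $\mathcal F\subseteq\{0,1\}^d$ with
$O(d\log^2d\,\log|\mathcal F|)=\tilde O(d^2)$ exact comparisons, and it extends
to bounded integer features. It holds for all weights, but processes
$\mathcal F$ explicitly. They ask whether it can be made efficient with the help
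of optimization and sampling oracles. For shortest paths they give a
polynomial-time method with $O(n^3)$ comparisons between walks. Zilberstein et
al.\ \cite{Z} run a cutting plane method followed by an approximate version of
the sieve. Their guarantee is also quadratic in $d$ and uses an explicit cover
of the sphere.

Several of our tools are known. Cutting planes based on sampling are due to
\cite{BV}, and the use of Gr\"unbaum's inequality to find balanced comparisons
appears in \cite{KL}. Lemma~\ref{lem:stable} is an isolation lemma in the style
of \cite{MVV,BeV}. Lemma~\ref{lem:cover} is the argument of \cite{KLMZ} in
sample compression form, and our routine \texttt{Sieve} follows \cite{CA,Z}. The
main new steps are Lemmas~\ref{lem:list} and~\ref{lem:shrink}.

\paragraph*{Contributions}
We prove finite-time convergence under a uniform prior, with polynomial
computation and a number of queries nearly linear in $d$
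(Section~\ref{sec:learn}). We give a matching lower bound
(Section~\ref{sec:lower}) and recover almost sure convergence for each fixed
user (Section~\ref{sec:fixed}). The result extends to every set system with an
optimization oracle, and we remove the prior when walks may be shown
(Section~\ref{sec:other}). Finally, we show that the interaction protocol of
\cite{WKS} is exponentially slow for a user who never errs, whichever paths are
proposed (Appendix).

\section{Problem Formulation}
\subsection{Preliminaries}
Let $w$ be uniform on a convex body $K\subset\mathbb R^d$. We regard a
nonconstant affine function $F$ as the random variable $F(w)$, with standard
deviation $\sigma(F)$ and norm $\|F\|=(\E F^2)^{1/2}$. We use these facts.
\begin{itemize}
\item[(L1)] $\Pp(F\ge\E F)\ge1/e$.
\item[(L2)] The density of $F$ is at most $1/\sigma(F)$.
\item[(L3)] $\Pp(|F|>\lambda\|F\|)\le e^{1-\lambda}$ for $\lambda>1$.
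\item[(L4)] $|F-\E F|\le(d+1)\sigma(F)$ everywhere on $K$.
\item[(L5)] If $g$ is concave, then $x\mapsto\Pp(g\ge x)$ is log-concave.
\end{itemize}
For (L1)--(L3) see \cite[Sec.~5]{LV}, and for (L4) see \cite[Thm.~4.1]{KLS}.
Fact (L5) follows from the Brunn--Minkowski inequality. A full-dimensional
rational polytope can be sampled within total variation distance $\varepsilon$
of uniform, in time polynomial in its description and in $1/\varepsilon$
\cite{DFK,LV}. As usual for such samplers, we count operations on real numbers
at unit cost.

\subsection{Problem statement}
The environment is a strongly connected multigraph $(V,E)$ with $n\ge2$
vertices, rational travel times $t(e)\ge0$, a start and a goal. There are $d$
constraints $E_1,\dots,E_d\subseteq E$ with hidden weights
$w^*\in[0,w^{\max}]^d$. We choose the unit of time so that this box is
$W=[0,1]^d$. The cost of a start--goal path $P$ is the affine function
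\[
C_P(w)=\phi(P)\cdot w+t(P),\qquad \phi_i(P)=|P\cap E_i|.
\]
Paths with the same cost function are identified. A deterministic planner
returns a simple path $P(w)$ of least cost under $w$. We call its outputs on $W$
\emph{planner paths} and write $P^*=P(w^*)$.

A planner path has $\phi(P)\in\{0,\dots,n-1\}^d$. For planner paths $P\ne Q$,
the function $C_P-C_Q$ has a zero in $W$, since each path is optimal somewhere.
Hence
\begin{equation}\label{eq:basic}
\phi(P)\ne\phi(Q),\qquad |C_P-C_Q|\le dn\ \text{ on }W.
\end{equation}

A \emph{query} shows two paths to the user. Conditionally on $w^*$ and the past,
the user selects the cheaper one with probability at least $1/2+\gamma$, where
$\gamma>0$ is known. The actual probability is unknown and may depend on the
pair. If the costs are equal, either answer is correct.

Algorithm~1 of \cite{WKS} follows the \emph{on-the-loop protocol}. The current
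path is initially $P(1,\dots,1)$. Every query contains the current path, and the
selected path becomes current. We treat this protocol as well as freely chosen
pairs.

\begin{problem}[Finite-time learning of user preferences]
Let $w^*$ be uniform on $W$ and let $\delta\in(0,1/2]$. Return $P^*$ with
probability at least $1-\delta$, using few queries and polynomial computation.
\end{problem}

\section{Probabilistic Learning}\label{sec:learn}
We describe the learner in terms of \emph{comparisons}, which are answered
correctly, and later implement them by queries. Throughout,
\begin{gather*}
\ell=\ln(nd/\delta),\qquad \beta=\delta/10,\qquad \Delta=\beta/(2dn),\\
\theta=1/3000,\qquad q=10^{-14}.
\end{gather*}

\subsection{Bayesian Learning}
The learner keeps the polytope $K\subseteq W$ of weights that agree with all
comparisons so far. Its random choices depend on $w^*$ only through the answers.
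Given the history, $w^*$ is therefore uniform on $K$.

\paragraph*{Weights inside equivalence regions}
\begin{definition}[Stable weight]
A weight $w$ is \emph{stable} if the $2d$ points $w\pm\Delta e_i$ lie in $W$ and
$P(w)$ is optimal at each of them.
\end{definition}
Stability can be tested with $2d+1$ planner calls.

\begin{lemma}[Isolation]\label{lem:stable}
A uniform $w\in W$ is stable with probability at least $1-\beta$. If $w$ is
stable, then $C_Q(w)\ge C_{P(w)}(w)+\Delta$ for every planner path $Q\ne P(w)$.
\end{lemma}
\begin{proof}
Fix all coordinates except $w_i$. The optimal cost is concave and piecewise
affine in $w_i$, with slopes in $\{0,\dots,n-1\}$. It has at most $n-1$
breakpoints. Outside a set of measure $2n\Delta$, the interval
$[w_i-\Delta,w_i+\Delta]$ lies in $[0,1]$ and contains no breakpoint. A path that
is optimal at its midpoint is then optimal on the whole interval. A union bound
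over $i$ proves the first claim.

For the second, $C_Q-C_{P(w)}$ has a nonzero integer slope in some coordinate
$i$ by \eqref{eq:basic}, and it is nonnegative at both points $w\pm\Delta e_i$.
\end{proof}

\paragraph*{Probabilities of comparisons}
Let $Y$ be a list of distinct planner paths. To \emph{inspect} $Y$, draw $M$
fresh uniform weights from $K$. Record their mean $\hat w$ and, for each pair
$P,Q\in Y$, the frequency of $C_P<C_Q$.

\begin{definition}[Settled list]
A pair is \emph{balanced} if its frequency lies in $[3q/2,1-3q/2]$. The list is
\emph{settled} if no pair is balanced.
\end{definition}

An inspection is \emph{accurate} if every frequency is within $q/2$ of its
probability, and $|F(\hat w)-\E F|\le\sigma(F)/18$ for all affine $F$. The
supremum of $|F(\hat w)-\E F|^2/\sigma(F)^2$ is the squared Mahalanobis distance
from $\hat w$ to the centroid, whose mean is $d/M$. By the inequalities of
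Chebyshev and Markov, an inspection is inaccurate with probability at most
\begin{equation}\label{eq:inspect}
(|Y|^2/q^2+324d)/M.
\end{equation}
After an accurate inspection, comparing a balanced pair multiplies the volume of
$K$ by at most $1-q$. If there is no such pair, the single weight $\hat w$
controls all cost differences.

\begin{lemma}[Settled lists are rigid]\label{lem:rigid}
Suppose an accurate inspection finds $Y$ settled. Let $P\ne Q$ be in $Y$ and let
$F=C_P-C_Q$. Then $F(\hat w)\ne0$, and if $F(\hat w)>0$,
\[
\Pp(F<0)\le2q,\quad \|F\|\le20F(\hat w),\quad \E F\ge\tfrac23F(\hat w).
\]
\end{lemma}
\begin{proof}
The pair is not balanced, so we can name its paths such that $\Pp(F<0)\le2q$.
Fact (L1) for $-F$ gives $\Pp(0\le F\le\E F)\ge1/e-2q>1/9$. By (L2),
$\E F\ge\sigma(F)/9>0$, and so $\|F\|\le10\,\E F$. Accuracy gives
$|F(\hat w)-\E F|\le\E F/2$. Thus this is the orientation with $F(\hat w)>0$,
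and the inequalities follow.
\end{proof}

\subsection{Probabilistic Algorithm}
Let $s=\lceil60d^2n/\Delta\rceil+1$, and let $T$ be the least positive integer
with
\begin{equation}\label{eq:T}
qT>d\ln\frac{8d^2nT}{\beta\Delta}+2d\ln s.
\end{equation}
Set
\begin{gather*}
m=\lceil T(s+1)/\beta\rceil,\qquad
J=\lceil\theta^{-1}\ln(dn/(\beta\Delta))\rceil,\\
M=\lceil(2T+J+1)(m^2/q^2+324d)/\beta\rceil .
\end{gather*}
Then $T=O(d\ell)$ and $J=O(\ell)$, while $s,m,M$ are polynomial in $nd/\delta$.

Algorithm~\ref{alg} first builds a short list of paths. It then selects one by
\texttt{Shrink} or, for very small $\delta$, by \texttt{Sieve}. Both routines are
defined in Section~\ref{sec:greedy}. Whenever a step is undefined, for instance
because $K$ has no volume, the algorithm returns an arbitrary path.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{planner, $n$, $d$, $\delta$}
\KwOut{a path}
$K\leftarrow W$\;
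\For{$j=1$ \KwTo $T$}{
 Draw $m$ uniform weights from $K$\;
 $Y\leftarrow\{P(w): w\text{ drawn and stable}\}$\;
 \lIf{$j=1$}{$Y^0\leftarrow Y$}
 Inspect $Y$\;
 \lIf{$Y$ is settled}{leave the loop}
 Compare a balanced pair and update $K$\;
}
\lIf{$\delta d\ell<1$}{\Return $\mathtt{Sieve}(Y^0\cup Y)$}
\Return $\mathtt{Shrink}(K,Y)$\;
\caption{Learning the user-optimal path}
\label{alg}
\end{algorithm}

\paragraph*{Convergence}
The following is our main result.

\begin{proposition}[Finite-time convergence]\label{prop:main}
For every graph and specification, and $w^*$ uniform on $W$, Algorithm~\ref{alg}
returns $P^*$ with probability at least $1-\delta$. It shows only planner paths
and makes at most
\[
N=O\bigl(d\ell+\min\{\ell^3/\delta,\ d\ell^4\}\bigr)
\]
comparisons. With the same guarantee, these can be implemented by
\begin{enumerate}
\item $N$ queries, if the user never errs;
\item $O(N\gamma^{-2}\log(N/\delta))$ queries, for a noisy user;
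\item $O(N\gamma^{-2}\log(N/\delta)+N/\xi)$ queries in the on-the-loop protocol,
if in addition each displayed path is selected with conditional probability at
least $\xi>0$.
\end{enumerate}
The running time is polynomial in the input length, $1/\delta$ and the number of
queries.
\end{proposition}
\begin{proof}
Consider an \emph{ideal run}, in which comparisons are correct, sampling is
exact, and the samples of each inspection are drawn conditionally on being
accurate. This conditioning depends only on $K$ and $Y$, so the posterior
remains uniform on $K$. Lemmas~\ref{lem:list}, \ref{lem:shrink}
and~\ref{lem:sieve} below show that the ideal run fails with probability at most
$6\beta$. They also give the bound $N$, which we take to be at least $T$.

There are at most $2T+J+1$ inspections. By \eqref{eq:inspect}, dropping the
conditioning changes the run with probability at most $\beta$. Polynomially many
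samples are drawn, so a polynomial-time approximate sampler changes it with
probability at most $\beta$ more. All remaining operations are planner calls,
linear programs and elementary operations on lists of polynomial size.

For a noisy user, take the majority of an odd number
$\nu\ge\ln(N/\beta)/(2\gamma^2)$ of queries in each comparison. By the
Azuma--Hoeffding inequality, some majority is wrong with probability at most
$Ne^{-2\gamma^2\nu}\le\beta$.

To compare $P$ and $Q$ on the loop, propose $P$ until it is the current path.
During the vote that follows, the current path is always $P$ or $Q$, so we can
always propose the other. Each preliminary proposal is accepted with conditional
probability at least $\xi$, and at most $N$ acceptances are needed. By a Chernoff
bound, $\lceil4N/\xi\rceil$ proposals suffice except with probability
$e^{-N}\le\beta$, and we stop if this budget is exceeded. The total failure
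probability is at most $10\beta=\delta$.
\end{proof}

\subsection{Greedy Policy}\label{sec:greedy}
All statements in this subsection concern the ideal run.

\paragraph*{Building the list}
\begin{lemma}[A short list contains the optimum]\label{lem:list}
With probability at least $1-3\beta$, the weight $w^*$ is stable and the loop of
Algorithm~\ref{alg} ends with a settled list satisfying $|Y|\le s$ and
$P^*\in Y$.
\end{lemma}
\begin{proof}
In any iteration, let $F=C_P-C_Q$ for distinct $P,Q\in Y$. The path $P$ comes
from a stable weight in $K$. Lemma~\ref{lem:stable} therefore gives
\begin{equation}\label{eq:witness}
\max_K|F|\ge\Delta.
\end{equation}

First we show that the loop reaches a settled list. If $P,Q$ is balanced, then
$F$ has a zero in $K$. By \eqref{eq:witness} and (L4),
$\Delta\le2(d+1)\sigma(F)\le4d\sigma(F)$. Put $\rho=\beta\Delta/(8d^2nT)$. By
(L2), conditionally on the history before this pair is compared,
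\[
\Pp\bigl(|F(w^*)|\le dn\rho\bigr)\le 8d^2n\rho/\Delta=\beta/T.
\]
With probability at least $1-\beta$, this happens for none of the compared pairs.
In that case every $w\in W$ with $\|w-w^*\|_\infty\le\rho$ agrees with all
answers, so $K$ has volume at least $\rho^d$. But $T$ comparisons would reduce
its volume to at most $e^{-qT}<\rho^d$, by \eqref{eq:T}.

Next we show that a settled list is short. By \eqref{eq:witness}, (L4) and
Lemma~\ref{lem:rigid},
\[
\Delta\le(d+2)\|F\|\le60d\,|F(\hat w)|.
\]
So the numbers $C_P(\hat w)$, $P\in Y$, are at least $\Delta/(60d)$ apart. By
\eqref{eq:basic} they lie in an interval of length $dn$. Hence $|Y|\le s$.

Finally, a short list rarely misses $P^*$. Given the history at the start of an
iteration, $w^*$ and the $m$ drawn weights are independent and uniform on $K$.
Call one of these $m+1$ points \emph{exceptional} if it is stable, the other
stable points yield at most $s$ paths, and its own path is not among them. If an
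exceptional point exists, the stable points yield at most $s+1$ paths in total.
Exceptional points have distinct paths, so there are at most $s+1$ of them. By
symmetry, $w^*$ is exceptional with probability at most
$(s+1)/(m+1)\le\beta/T$. A union bound over the iterations, together with
Lemma~\ref{lem:stable} for $w^*$, completes the proof.
\end{proof}

\paragraph*{Selecting a path}
Put
\[
\lambda=1+\ln(2sJ/\beta),\qquad \eta=\theta\beta/(300\lambda J).
\]
The routine $\mathtt{Shrink}(K,Y)$ performs $J$ rounds of the following steps,
updating $K$ after every comparison.
\begin{enumerate}
\item Inspect $Y$. While there is a balanced pair, compare it and inspect again.
If $|Y|=1$, skip steps 2 and 3.
\item Write $Y=\{P_0,\dots,P_h\}$ in order of increasing cost at $\hat w$. Let
$F_i=C_{P_i}-C_{P_0}$, $r=F_h(\hat w)$ and $I=\{i:F_i(\hat w)\ge\theta r\}$.
Group the indices in $I$ by the value of $\lfloor F_i(\hat w)/(\eta r)\rfloor$,
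and choose one representative of each group.
\item Compare $P_0$ with every representative. If $P_0$ wins each time, delete
all $P_i$ with $i\in I$ from $Y$.
\end{enumerate}
The routine gives up if step 1 requires more than $T$ comparisons in total.
Otherwise it returns any remaining path.

\begin{lemma}[Convergence of \texttt{Shrink}]\label{lem:shrink}
\texttt{Shrink} makes $O(d\ell+\ell^3/\delta)$ comparisons. Condition on any
history after which it is called with $1\le|Y|\le s$. The probability that $w^*$
is stable, $P^*\in Y$, and $P^*$ is not returned is at most $3\beta$.
\end{lemma}
\begin{proof}
There are at most $T+J(1/\eta+1)=O(d\ell+\ell^3/\delta)$ comparisons. We analyze
the routine without the limit on step 1. That step always ends, because a
compared pair is never balanced again.

\emph{The limit is rarely reached.} The hyperplanes $C_P=C_Q$, for $P,Q$ in the
initial list, divide the initial $K$ into at most
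$\bigl(\binom s2+1\bigr)^d\le s^{2d}$ cells. With probability at least
$1-\beta$, the cell of $w^*$ has relative volume at least $\beta s^{-2d}$. This
cell stays inside $K$. Since $e^{-qT}<\beta s^{-2d}$ by \eqref{eq:T}, fewer than
$T$ balanced pairs are then compared.

Now condition on the history at step 2 of some round. Write $D_j=F_j-F_{j-1}$,
$i_0=\min I$ and $g=\min_{i\in I}F_i$. Lemma~\ref{lem:rigid} and telescoping give
\begin{equation}\label{eq:var}
\sum_{j=1}^h\|D_j\|\le20r,\qquad \sum_{j<i_0}\|D_j\|\le20\theta r.
\end{equation}

\emph{Deletion is likely.} Let $D=\sum_j\max\{-D_j,0\}$, so that
$g\ge F_{i_0}-D$. Each $D_j$ is negative with probability at most $2q$. By
Cauchy--Schwarz and \eqref{eq:var}, $\E D\le20r\sqrt{2q}$. Hence
\[
\Pp(D>\theta r/3)\le60\sqrt{2q}/\theta<0.03.
\]
By (L1) and Lemma~\ref{lem:rigid}, $F_{i_0}\ge2\theta r/3$ with probability at
least $1/e$. The event $\mathcal A=\{g\ge\theta r/3\}$ therefore satisfies
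\begin{equation}\label{eq:pass}
\Pp(\mathcal A)\ge1/e-0.03>1/3.
\end{equation}
On $\mathcal A$, the path $P_0$ wins all comparisons of step 3.

\emph{The spread of costs contracts.} Let $R$ and $R'$ be the largest difference
of true costs within the list before and after step 3. Always $R'\le R$, and
$\E R\le20r$ by \eqref{eq:var}. Applying (L5) to $F_h$ between the levels $0$ and
$\E F_h\ge2r/3$ gives
\[
\Pp(F_h\ge r/15)\ge(1-2q)^{0.9}e^{-0.1}>0.9.
\]
Since $R\ge F_h$, inequality \eqref{eq:pass} yields
$\E[R1_{\mathcal A}]\ge(1/3-0.1)\,r/15\ge r/75$. On $\mathcal A$ we have
$R'\le\sum_{j<i_0}|D_j|$. Thus
\[
\E[R-R']\ge r/75-20\theta r=r/150\ge\theta\,\E R.
\]
Step 1 does not change the spread, and a list of one path has spread zero. By
\eqref{eq:basic}, the expected spread after $J$ rounds is at most
$(1-\theta)^Jdn\le\beta\Delta$. So the final spread is below $\Delta$ with
probability at least $1-\beta$.

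\emph{The optimum survives.} Condition again on the history at step 2. Let $g'$
be the minimum of the $F_i$ over the representatives. It is concave and
$g'\ge g$. If $P^*$ is deleted in this round, then
\begin{equation}\label{eq:error}
g(w^*)\le0\le g'(w^*).
\end{equation}
For $i\in I$ with representative $i'$, Lemma~\ref{lem:rigid} gives
$\|F_i-F_{i'}\|\le20\eta r$. Put $u=20\eta\lambda r$. By (L3), we have
$g'\le g+u$ except with probability $se^{1-\lambda}=\beta/(2J)$. Outside this
exception, \eqref{eq:error} implies $0\le g'<2u$.

Let $\psi(x)=\Pp(g'\ge x)$ and $\alpha=2u/(\theta r/3)=0.4\beta/J$. By (L5) and
\eqref{eq:pass},
\[
\psi(2u)\ge\psi(0)^{1-\alpha}\psi(\theta r/3)^\alpha\ge3^{-\alpha}\psi(0).
\]
Therefore $\Pp(0\le g'<2u)\le\alpha\ln3\le\beta/(2J)$. Over all $J$ rounds,
$P^*$ is deleted with probability at most $\beta$.

If $w^*$ is stable, Lemma~\ref{lem:stable} shows that a list containing $P^*$
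with spread below $\Delta$ equals $\{P^*\}$. The three failure probabilities sum
to at most $3\beta$.
\end{proof}

\paragraph*{Selecting a path with high confidence}
For very small $\delta$ we avoid the term $\ell^3/\delta$ by using the method of
\cite{KLMZ,CA}. Fix $\tau\ge0$. A sequence $F_0,\dots,F_j$ of affine functions
\emph{covers} $F$ if $F\ge F_0-\tau$ at every point of $\mathbb R^d$ where
$F_0\le\dots\le F_j$. This can be decided by linear programming.

\begin{lemma}[Inference, after \cite{KLMZ}]\label{lem:cover}
Consider finitely many items, each carrying one or two affine functions. An item
is covered if one of its functions is. Suppose that for any $k+1$ of the
functions, $F_0,\dots,F_k$, there is a nonzero $\epsilon\in\{-1,0,1\}^k$ such
that $\sum_i\epsilon_i(F_i-F_{i-1})$ is a constant in $[-\tau,\tau]$.

Draw $b\ge k$ items independently and uniformly. Except with probability
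$(2b)^{k+1}2^{k-b}$, every sequence consisting of one function from each drawn
item, in any order, covers at least half of all items.
\end{lemma}
\begin{proof}
Scan such a sequence. Keep its first function, and keep each later function that
is not covered by those already kept. Suppose $F_0,\dots,F_k$ are kept. Take
$\epsilon$ as in the hypothesis, with constant $\kappa$. After a change of sign,
its last nonzero entry is $\epsilon_j=1$. Then
\[
F_j-F_0=\kappa+\sum_{i<j}(1-\epsilon_i)(F_i-F_{i-1}),
\]
so $F_0,\dots,F_{j-1}$ covers $F_j$, a contradiction.

Hence at most $k$ functions are kept, and they cover all drawn items. The full
sequence covers whatever they cover. There are at most $(2b)^{k+1}$ ways to
specify the kept sequence by positions in the sample and choices of function.
For each, the probability that it covers fewer than half of the items, but all
the other draws, is at most $2^{k-b}$.
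\end{proof}

The routine $\mathtt{Sieve}(Y)$ treats the paths as items, with their cost
functions and $\tau=\Delta/2$. Let $k$ be the least positive integer with
\[
2^k>(2kn+1)^d(4kdn/\Delta+1).
\]
Let $J'=\lfloor\log_2(2m)\rfloor+1$, and let $b\ge k$ be least with
$(2b)^{k+1}2^{k-b}\le\beta/J'$. In each round the routine draws $b$ paths of $Y$
and merge sorts them by comparisons. It sets the cheapest aside and deletes from
$Y$ all paths covered by the sorted sequence. When $Y$ is empty, or after $J'$
rounds, it returns the cheapest path set aside.

\begin{lemma}[Convergence of \texttt{Sieve}]\label{lem:sieve}
\texttt{Sieve} makes $O(d\ell^4)$ comparisons. Fix $w^*$ and a list of at most
$2m$ planner paths that contains $P^*$, and in which every other path costs at
least $\Delta$ more than $P^*$. Then $P^*$ is returned with probability at least
$1-\beta$.
\end{lemma}
\begin{proof}
We have $k=O(d\ell)$, $b=O(d\ell^2)$ and $J'=O(\ell)$. So there are
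$O(J'b\log b)=O(d\ell^4)$ comparisons.

By \eqref{eq:basic}, each of the $2^k$ subset sums of $k$ cost differences has an
integer gradient in $[-kn,kn]^d$ and a constant term in $[-kdn,kdn]$. By the
choice of $k$, two of them have equal gradients and constant terms within
$\Delta/2$. Their difference verifies the hypothesis of Lemma~\ref{lem:cover}.

With probability at least $1-\beta$, every round therefore deletes at least half
of the list, and the list becomes empty. When $P^*$ is deleted, the path set
aside costs at most $\Delta/2$ more than $P^*$. That path must be $P^*$.
\end{proof}

\section{Evaluation}
We evaluate the learner analytically. We compare it with a lower bound, and then
examine what holds without the prior.

\subsection{Performance of the query selection}\label{sec:lower}
\begin{proposition}[Lower bound]\label{prop:lower}
For all $d\ge1$ and $a\ge2$ there is an instance with $d(a-1)+1$ vertices with
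the following property. If the user has constant accuracy $1/2+\gamma$, every
learner with success probability $1-\delta$ needs a budget of at least
$((1-\delta)d\log_2a-1)/(4\gamma^2)$ queries.
\end{proposition}
\begin{proof}
Join the start to the goal by a chain of links $(i,j)$, with $1\le i\le d$ and
$1\le j<a$. Link $(i,j)$ has two parallel edges. One takes time $1$ and belongs
to $E_i$ alone. The other takes time $1+j/a$ and is unconstrained. Add an edge of
time $1$ from the goal to the start.

Almost surely, the optimal path uses the first edge exactly when $w_i^*<j/a$. It
is thus uniform on $a^d$ paths. By Fano's inequality, the answers must carry at
least $(1-\delta)d\log_2a-1$ bits about $w^*$. Each answer carries at most
$1-H_2(1/2+\gamma)\le4\gamma^2$ bits, where $H_2$ is the binary entropy.
\end{proof}

For graphs with at most $n$ vertices, where $n\ge d^2$, we can take
$a\ge\sqrt n$. For fixed $\delta$ and $d^2\le n\le e^{\sqrt d}$, the optimal
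number of comparisons is therefore $\Theta(d\log n)$, and Algorithm~\ref{alg}
attains it. For a noisy user and freely chosen pairs, it is within a factor
$O(\log d)$ of optimal in the same range.

\subsection{Robustness to the prior}\label{sec:fixed}
The finite-time guarantee averages over $w^*$. Almost sure convergence, the type
of guarantee given in \cite{WKS}, holds for each individual user.

\begin{proposition}[Almost sure convergence]
Fix any $w^*\in W$ with a unique optimal path. In any of the three settings of
Proposition~\ref{prop:main}, run Algorithm~\ref{alg} with $\delta=2^{-j}$ for
$j=1,2,\dots$. Almost surely, all but finitely many runs return $P^*$.
\end{proposition}
\begin{proof}
For large $j$ the algorithm calls \texttt{Sieve}, and every other planner path
costs at least $\Delta$ more than $P^*$. By uniqueness, $P(w)=P^*$ on some open
ball in $W$. For large $j$, all points of the concentric ball of half the radius
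are stable. If that ball has volume $c$, then $Y^0$ misses $P^*$ with probability
at most $(1-c)^m$, where $m\ge2^j$.

Lemma~\ref{lem:sieve} and the implementation bounds in the proof of
Proposition~\ref{prop:main} hold for fixed $w^*$. So run $j$ fails with
probability at most $2^{-j}+(1-c)^{2^j}$, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Extension to other scenarios}\label{sec:other}
\paragraph*{General set systems}
The proof of Proposition~\ref{prop:main} uses only an exact planner and the
condition $\phi\in\{0,\dots,n-1\}^d$. Taking $n=2$ and $t=0$ covers every family
$\mathcal F\subseteq\{0,1\}^d$ with an oracle for minimizing nonnegative linear
functions. For independent uniform weights and fixed $\delta$, the exact optimum
is found in oracle-polynomial time with $O(d\log d)$ comparisons between members
of $\mathcal F$. Examples include minimum cuts and perfect matchings in general
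graphs. In the average case, this gives an efficient algorithm of the kind sought
in \cite{CA}, and it saves a factor $\log d\,\log|\mathcal F|$ over their
worst-case bound.

\paragraph*{Routes that repeat edges}
The shortest path algorithm of \cite{CA} compares start--goal \emph{walks}, which
may repeat edges and pay for each traversal. In that model we need no prior. The
proof combines Lemma~\ref{lem:cover} with Megiddo's idea of resolving the
comparisons of a parallel algorithm in batches \cite{Megiddo}; see \cite{KLM} for
related decision trees. Here we keep the original unit of time, and pairs are
chosen freely.

\begin{proposition}[Convergence without a prior]\label{prop:walk}
Suppose the travel times are integers in $[0,t^{\max}]$, with $t^{\max}\ge1$, and
let $\bar\ell=\ln(|E|\,d\,t^{\max}/\delta)$. There is a learner that, for every
$w^*\in\mathbb R^d_{\ge0}$, finds an optimal path with probability at least
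$1-\delta$. It asks $O(d\bar\ell^7/\gamma^2)$ queries about walks with at most
$7n$ edges. Its running time is polynomial in the input length, $1/\gamma$ and
$\log(1/\delta)$.
\end{proposition}
\begin{proof}
Let $\Pi_j(u,v)$ be a cheapest walk from $u$ to $v$ with at most $2^j$ edges, if
one exists. We obtain $\Pi_0$ by choosing among parallel edges, with the empty
walk for $u=v$. We obtain $\Pi_{j+1}(u,v)$ by choosing among the concatenations
$\Pi_j(u,x)\Pi_j(x,v)$. Removing cycles from the start--goal walk at level
$\lceil\log_2n\rceil$ gives an optimal path. Make all choices by simultaneous
knockout tournaments. This takes $O(\bar\ell^2)$ batches of at most $n^3+|E|$
questions. Each question concerns a function $F=C_A-C_B$, where $A,B$ are walks
with the same endpoints and at most $2n$ edges. It asks for one of $F,-F$ that
is nonnegative at $w^*$.

Let $F'=C_{A'}-C_{B'}$ be another such function. By strong connectivity there
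are simple paths $S_1,S_2,S_3$ for which
\[
S_1AS_2B'S_3\quad\text{and}\quad S_1BS_2A'S_3
\]
are start--goal walks. Their costs differ by $F-F'$. One comparison thus orders
$F(w^*)$ and $F'(w^*)$. Taking $A'=B'$ answers the question about $F$.

To resolve a batch, treat its open questions as items carrying $\pm F$, with
$\tau=0$. By the pigeonhole principle, the hypothesis of Lemma~\ref{lem:cover}
holds once $2^k>(8kn+1)^d(8knt^{\max}+1)$. So $k=O(d\bar\ell)$ suffices. Draw
$b=O(d\bar\ell^2)$ open questions, answer them, and sort the resulting
nonnegative values. Every function covered by this sequence is nonnegative at
$w^*$, so its question is answered too.

By Lemma~\ref{lem:cover}, $O(\bar\ell)$ repetitions resolve each batch, with
total failure probability at most $\delta/2$. Altogether there are
$O(\bar\ell^3b\log b)=O(d\bar\ell^6)$ comparisons. Majorities of
$O(\bar\ell/\gamma^2)$ queries answer all of them correctly with probability at
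least $1-\delta/2$.
\end{proof}

The proof of Proposition~\ref{prop:lower} also applies to queries about walks,
so this bound is optimal up to logarithmic factors.

\section{Discussion}
\paragraph*{User models}
The learner needs only a lower bound on the user's accuracy. The term $N/\xi$ in
the on-the-loop protocol has a different origin: the learner may have to wait for
a mistake before it can leave a good current path. The Appendix shows that a cost
of order $\min\{1/\xi,e^{d/128}\}$ is unavoidable. It is therefore preferable to
let the robot execute its best known path while the interface shows other pairs.

\paragraph*{Scope of the guarantees}
Proposition~\ref{prop:main} shows only planner paths, and its probability
includes the prior. Proposition~\ref{prop:walk} holds for every user, but shows
walks. We do not prove a nearly linear bound that has both advantages. Our
constants are not optimized and are far too large for direct use.

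\section{Conclusions and Future Work}
Under a uniform prior, the user-optimal path can be identified in polynomial time
without enumerating the equivalence regions. The number of comparisons is nearly
linear in the number of constraints, and it is optimal in a wide range of graph
sizes. Natural next steps are to remove the logarithmic cost of majority voting
and to determine the exact dependence on $\xi$ in the on-the-loop protocol.

\appendix[Hardness of learning on the loop]
\begin{proposition}[Accurate users slow down the protocol]
For every $d$ there is an instance with $d+1$ vertices with the following
property. Let $w^*$ be uniform and let the user have constant accuracy $1-\xi$,
where $0\le\xi<1/2$. Every on-the-loop learner with $N$ queries succeeds with
probability at most
\[
N(\xi+e^{-d/128})+e^{-d/32}.
\]
\end{proposition}
\begin{proof}
Take the instance of Proposition~\ref{prop:lower} with $a=2$. Add an
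unconstrained edge $Z$ from the start to the goal with time $23d/16$. At
$w=(1,\dots,1)$ the chain costs at least $3d/2$, so $Z$ is the initial path.

The cost of a fixed traversal of the chain is a sum of $d$ independent terms,
each with range at most $1$ and mean $3/2$. By Hoeffding's inequality, it costs
no more than $Z$ with probability at most $e^{-d/128}$. Every start--goal path
other than $Z$ contains such a traversal.

The best traversal costs $d+\sum_i\min\{w_i^*,1/2\}$, whose mean is $11d/8$.
Again by Hoeffding's inequality, $Z$ is optimal with probability at most
$e^{-d/32}$. Any other fixed path is optimal with probability at most $2^{-d}$.

Fix the learner's randomness, and consider the run in which $Z$ stays current.
Its proposals and its output do not depend on $w^*$. The actual run leaves this
run with probability at most $N(\xi+e^{-d/128})$. The fixed output is correct
with probability at most $e^{-d/32}$.
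\end{proof}

In particular, Algorithm~1 of \cite{WKS} needs $e^{\Omega(d)}$ queries on this
instance when the user never errs, for every rule of proposing new paths.

\end{document}
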